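# Stochastic Mirror Descent with Periodic Signed Weights: Near-Optimal Variance Reduction on Connected Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Noisy copies of continuous-time Mirror Descent (MD), coupled through a graph Laplacian, rely on consensus to average out their noise. If the link weights are symmetric, bounded, and either constant or nonnegative, the mean-square disagreement of $N$ noisy integrators is at least of order $N$ on a ring and $\ln N$ on a square grid. We show that this limit disappears when the weights vary periodically and change sign, although the agents receive no additional state. On every connected graph of bounded degree, we construct bounded symmetric weights for which the mean-square disagreement, averaged over the agents, is $O(\ln^2N)$ at all times. That of each individual agent is $O(\ln N)$ at regularly spaced sampling times, which is optimal on the ring even among nonlinear couplings of the same gain. On the square grid both bounds become $O(1)$. The weights are designed offline from the graph and require a common clock. For convex problems with a $\beta$-Lipschitz dual drift, a $C^2$ conjugate potential, and a common starting point, weights of size $O(\beta N\ln^2N)$ then give the mean field a noise floor of order $1/N$ while keeping the agents in consensus. On the ring, constant or nonnegative weights must be of order $\beta N^2$ to do so.**

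## I. Introduction

When an optimization method runs on imprecise hardware, noise enters its state directly, and anything it stores is corrupted as well. A natural remedy is to run many copies of the method and let them correct one another. The question is then how much correction a sparse network with links of limited strength can deliver.

Raginsky and Bouvrie [1] posed this question for the Mirror Descent (MD) method of Nemirovski and Yudin [2]. In their model, agent $v$ of a network of $N$ agents follows

$$
dZ^v_t=\Big[h(Z^v_t)+\sum_{v'}A_{vv'}(Z^{v'}_t-Z^v_t)\Big]dt+\sigma\,dB^v_t, \tag{1}
$$

where $h$ is the MD vector field in the dual space and the weights $A_{vv'}$ are symmetric. A lone agent has a noise floor proportional to $\sigma^2$ (see also [3]). The aim of the coupling is to divide this floor by $N$ and to make the result available at the individual agents. The analysis in [1] is completed for affine $h$. Borovykh et al. [4] extended it to the case where $-h$ is the gradient of a convex function. Both works control the disagreement through the spectral gap.

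The role of the topology is already visible when $h=0$. For constant weights, the steady-state disagreement is given by the reciprocal Laplacian eigenvalues, or equivalently by effective resistances (see [5] for discrete time). Bamieh et al. [6] showed that static, local, spatially invariant feedback of bounded gain leaves a variance of order $N$ on a ring and $\ln N$ on a two-dimensional torus. Tegling et al. [7] showed that one extra controller state per agent does not help, and Jensen and Bamieh [8] asked whether more states would. With a leader and nonuniform gains, the power of $N$ can be lowered [9].

In this paper we show that these limitations can be removed *with no extra state at all*. We keep equation (1), the graph, and the symmetry of the weights, and only let the weights be periodic functions of time with values in $[-\kappa,\kappa]$. For $h=0$, on every connected graph of bounded degree, the average variance of the disagreement drops to $O(\sigma^2\kappa^{-1}\ln^2N)$. That of each agent, sampled at regular times, drops to $O(\sigma^2\kappa^{-1}\ln N)$. On the square grid the logarithms disappear (Theorem 1). The same weights work for every convex problem with a Lipschitz drift $h$, in any norm, under the regularity conditions of Assumption 1 and for sufficiently large $\kappa$ (Theorem 2). Both time variation and negative weights are necessary (Proposition 2). The sampled bound on the ring and both bounds on the grid are optimal up to constants (Proposition 3).

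The idea is to use the disagreement among nearby agents as storage, and to run a multigrid method [10] in that storage. Several ingredients have precedents. Periodic gains are known to achieve what constant ones cannot [11], [12], and time-varying signed weights give finite-time consensus in noiseless discrete time [13]. A hierarchy of space- and time-dependent local rules was used by Tsirelson to protect a bit in one dimension [14]. The difficulty specific to our setting is that the storage is noisy, while everything placed in it counts toward the disagreement we want to reduce.

### A. Notation

We fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and set $w^2\triangleq\mathbb E\|\xi\|_*^2$ for $\xi\sim N(0,I_n)$. The Euclidean, operator, and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_F$.

The graph $G$ is connected, has $N\ge2$ vertices, and has degrees at most $D$. The standard basis of $\mathbb R^N$ is $\{\delta_v\}$, and $P\triangleq\mathbf 1\mathbf 1^T/N$. For an edge $e=\{v,v'\}$, let $\chi_e\triangleq\delta_v-\delta_{v'}$. The unweighted Laplacian $L_G\triangleq\sum_e\chi_e\chi_e^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2D$. The letter $C$ denotes constants that depend only on $D$ and may change from line to line.

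## II. Mirror Descent on a network: preliminaries

Let $\mathsf X\subseteq\mathbb R^n$ be closed and convex. Let $\psi$ be continuous and $\alpha$-strongly convex on $\mathsf X$ with respect to $\|\cdot\|$, with conjugate $\psi^*(z)\triangleq\max_{x\in\mathsf X}\{\langle x,z\rangle-\psi(x)\}$. Then $\nabla\psi^*$ takes values in $\mathsf X$ and is $1/\alpha$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$ [3]. For an objective $f$, the MD vector field is $h\triangleq-\nabla f\circ\nabla\psi^*$.

**Assumption 1.** *The conjugate $\psi^*$ is $C^2$. The objective $f$ is convex on $\mathsf X$, has a minimizer $x^*$, and is differentiable on the range of $\nabla\psi^*$. The field $h$ is $\beta$-Lipschitz in $\|\cdot\|_*$. All agents start from the same deterministic point $z_0$.*

The Lipschitz condition holds whenever $\nabla f$ is $\alpha\beta$-Lipschitz. It also holds, with $\beta=1$, for the composite objectives of [1].

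**Definition 1** (Schedule). *A* schedule of gain $\kappa$ *assigns to each edge $e$ a measurable weight $A_e:[0,\infty)\to[-\kappa,\kappa]$. Its Laplacian is $\mathscr L(t)\triangleq\sum_eA_e(t)\chi_e\chi_e^T$.*

**Definition 2** (Fluctuation covariance). *Let $U(t,s)$ solve $\partial_tU=-\mathscr L(t)U$ with $U(s,s)=I-P$. The* fluctuation covariance *of the schedule is*

$$
\Sigma(t)\triangleq\int_0^tU(t,s)U(t,s)^T\,ds .
$$

As in [1], we split the solution of (1) into the mean field $\overline Z_t\triangleq N^{-1}\sum_vZ^v_t$ and the fluctuations $\widetilde Z^v_t\triangleq Z^v_t-\overline Z_t$. When $h=0$ and $n=1$, the fluctuations have covariance $\sigma^2\Sigma(t)$. The primal points are $X^v_t\triangleq\nabla\psi^*(Z^v_t)$ and $\overline X_t\triangleq\nabla\psi^*(\overline Z_t)$. The error of a primal trajectory $Y$ is

$$
\mathcal E_T(Y)\triangleq\frac1T\int_0^T\mathbb E\big[f(Y_t)-f(x^*)\big]dt .
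$$

### A. From noisy consensus to MD

We first show that a schedule that works for $h=0$ also works for the nonlinear dynamics.

**Lemma 1.** *Let Assumption 1 hold. Suppose that $\operatorname{tr}\Sigma(t)\le\Lambda$ for all $t$, where $\beta\Lambda\le1/4$. Then, for all $v$ and $t$,*

$$
\mathbb E\|\widetilde Z^v_t\|_*^2\le4\sigma^2w^2\,\Sigma_{vv}(t).
$$

*Proof.* Put $\rho=1/(2\Lambda)$ and $\Sigma^\rho(t)=\int_0^te^{\rho(t-s)}U(t,s)U(t,s)^Tds$. The matrix $Y=2\Sigma-\Sigma^\rho$ vanishes at $t=0$ and satisfies

$$
\dot Y=-\mathscr LY-Y\mathscr L+\rho Y+(I-P-2\rho\Sigma).
$$

The last term is positive semidefinite, because $\Sigma\preceq\Lambda(I-P)$. Hence $\Sigma^\rho\preceq2\Sigma$.

Let $y(s)=U(t,s)^T\delta_v$. Its entries sum to zero, so variation of constants gives

$$
\widetilde Z^v_t=\sigma\int_0^t\sum_{v'}y_{v'}(s)\,dB^{v'}_s+\int_0^t\sum_{v'}y_{v'}(s)\big[h(Z^{v'}_s)-h(\overline Z_s)\big]ds .
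$$

The first term has law $N(0,\sigma^2\Sigma_{vv}(t)I_n)$. Fix $T\ge t$ and let $M^2=\sup_{s\le T}\sum_{v'}\mathbb E\|\widetilde Z^{v'}_s\|_*^2$, which is finite. By the Minkowski and Cauchy–Schwarz inequalities, the root-mean-square dual norm of the second term is at most

$$
\beta M\int_0^t\|y(s)\|_2\,ds\le\beta M\sqrt{\Sigma^\rho_{vv}(t)/\rho}\le2\beta M\sqrt{\Lambda\,\Sigma_{vv}(t)} .
$$

Thus $\mathbb E\|\widetilde Z^v_t\|_*^2\le(\sigma w+2\beta M\sqrt\Lambda)^2\,\Sigma_{vv}(t)$. Summing over $v$ gives $M\le\sigma w\sqrt\Lambda+M/2$. Therefore $2\beta M\sqrt\Lambda\le4\beta\Lambda\sigma w\le\sigma w$, and the claim follows. □

**Proposition 1.** *Under the hypotheses of Lemma 1, with $V_0\triangleq\psi(x^*)+\psi^*(z_0)-\langle x^*,z_0\rangle$,*

$$
\mathcal E_T(\overline X)\le\frac{V_0}T+\frac{\sigma^2}N\Big(\frac{\|\Delta\psi^*\|_\infty}2+\frac{4\beta\Lambda w^2}\alpha\Big). \tag{2}
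$$

*Suppose, in addition, that $f$ is convex with an $\alpha\beta$-Lipschitz gradient on all of $\mathbb R^n$, and that $\nabla f(x^*)=0$. Then $N^{-1}\sum_v\mathcal E_T(X^v)$ is at most three times the right-hand side of (2).*

*Proof.* We use the Lyapunov argument of [1], in the form given in [3]. The process $V_t=\psi(x^*)+\psi^*(\overline Z_t)-\langle x^*,\overline Z_t\rangle$ is nonnegative. Symmetric weights cancel in the equation for $\overline Z_t$, so by Itô's formula the drift of $V_t$ is

$$
-\frac1N\sum_v\langle\nabla f(X^v_t),\overline X_t-x^*\rangle+\frac{\sigma^2}{2N}\Delta\psi^*(\overline Z_t).
$$

Convexity, applied at $\overline X_t$ and at $X^v_t$, gives

$$
f(\overline X_t)-f(x^*)\le\langle\nabla f(X^v_t),\overline X_t-x^*\rangle+\langle\nabla f(\overline X_t)-\nabla f(X^v_t),\overline X_t-X^v_t\rangle .
$$

The last term is at most $(\beta/\alpha)\|\widetilde Z^v_t\|_*^2$. Averaging over $v$, integrating, taking expectations, and using Lemma 1, we get (2).

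Under the additional hypotheses, $\|\nabla f(x)\|_*^2\le2\alpha\beta\,[f(x)-f(x^*)]$ for all $x$. Consequently

$$
f(X^v_t)-f(x^*)\le2\big[f(\overline X_t)-f(x^*)\big]+\alpha\beta\|X^v_t-\overline X_t\|^2 .
$$

Another application of Lemma 1 finishes the proof. □

## III. Limits of coupling

For lower bounds we use the *test problem*

$$
\mathsf X=\mathbb R,\qquad\psi(x)=x^2/2,\qquad f(x)=\beta x^2/2,\qquad z_0=0,
$$

with $\beta\ge0$. We write $Z_t\in\mathbb R^N$ for the state of the network. Our first result shows that neither time variation nor negative weights can help on their own.

**Proposition 2.** *Consider a schedule of gain $\kappa$ that is constant, or that satisfies $\mathscr L(t)\succeq0$ for all $t$. In the test problem,*

$$
\liminf_{t\to\infty}\mathbb E\|\widetilde Z_t\|_2^2\ge\frac{\sigma^2}{22}\sum_{l=2}^N\frac1{\beta+\kappa\lambda_l}.
$$

*Proof.* We always have $\mathscr L(t)\preceq\kappa L_G$. For a constant schedule, the claim follows by comparing eigenvalues.

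In the other case, let $\varphi\perp\mathbf 1$ be a unit eigenvector of $L_G$ with eigenvalue $\lambda$, and put $y(\tau)=U(t,t-\tau)^T\varphi$. Then $\dot y=-\mathscr Ly$, where $\mathscr L=\mathscr L(t-\tau)$, and

$$
\frac d{d\tau}\|y-\varphi\|_2^2=-2\big\langle y-\tfrac\varphi2,\mathscr L(y-\tfrac\varphi2)\big\rangle+\tfrac12\langle\varphi,\mathscr L\varphi\rangle\le\frac{\kappa\lambda}2 .
$$

For $\tau\le1/(2\beta+2\kappa\lambda)$ we therefore have $\|y(\tau)\|_2\ge1/2$ and $e^{-2\beta\tau}\ge1/e$. The variance of $\langle\varphi,Z_t\rangle$ is $\sigma^2\int_0^te^{-2\beta\tau}\|y(\tau)\|_2^2\,d\tau$, and $8e<22$. Summing over an eigenbasis gives the result. □

The next bound holds for every schedule, and for nonlinear couplings too. Its proof combines a slowly varying shift, in the spirit of Mermin and Wagner [15], with the Chapman–Robbins argument [16].

**Proposition 3.** *Let $dZ_t=[-\beta Z_t+F(t,Z_t)]dt+\sigma\,dB_t$ in $\mathbb R^N$ with $Z_0=0$. Assume that $F$ is Borel, $F(\cdot,0)$ is bounded, and*

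$$
\|F(t,z)-F(t,z')\|_2^2\le2D\kappa^2\langle z-z',L_G(z-z')\rangle. \tag{3}
$$

*Let $M\triangleq\beta I+\sqrt{2D}\,\kappa L_G^{1/2}$, restricted to $\mathbf 1^\perp$. Then, for every $q\perp\mathbf 1$,*

$$
\liminf_{t\to\infty}\operatorname{Var}\langle q,Z_t\rangle\ge\tfrac29\sigma^2\langle q,M^{-1}q\rangle .
$$

**Remark 1.** Since $\lambda_N\le2D$, the coupling $F(t,z)=-\mathscr L(t)z$ satisfies (3) for every schedule of gain $\kappa$. ◇

*Proof.* Fix $t$ and let $\phi(s)=(e^{-M(t-s)}-e^{-Mt})M^{-1}q$. For $\eta>0$, the process $Z+\eta\phi$ starts at $0$. It solves an equation whose drift differs from the original one by at most $\eta g(s)$ in norm, where $g=\|\dot\phi\|_2+2\|M\phi\|_2$. By Girsanov's theorem, its law on $[0,t]$ has a density $R$ with respect to the law of $Z$, and $\mathbb ER^2\le\exp(\eta^2\sigma^{-2}\int_0^tg^2)$. Moreover,

$$
\eta\langle q,\phi(t)\rangle=\operatorname{Cov}\big(\langle q,Z_t\rangle,R\big).
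$$

Applying Cauchy–Schwarz and letting $\eta\to0$ gives $\operatorname{Var}\langle q,Z_t\rangle\ge\sigma^2\langle q,\phi(t)\rangle^2/\int_0^tg^2$. As $t\to\infty$, we have $\langle q,\phi(t)\rangle\to\langle q,M^{-1}q\rangle$ and $\int_0^tg^2\to\frac92\langle q,M^{-1}q\rangle$. □

## IV. Distributed MD with periodic weights

We now construct a schedule with a small fluctuation covariance. By Definition 2, this is a deterministic problem about the equation $\dot Z=-\mathscr L(t)Z$ on $\mathbf 1^\perp\subset\mathbb R^N$. Replacing $A_e(t)$ by $cA_e(ct)$ replaces $\Sigma(t)$ by $\Sigma(ct)/c$, so it suffices to find one schedule of gain $C$.

### A. Local operations

Signed weights can carry out very general linear maps on a small group of agents.

**Lemma 2.** *Let $G'$ be a finite connected graph. Let $\mathcal G$ be the group of matrices $O$, indexed by its vertices, with $O\mathbf 1=O^T\mathbf 1=\mathbf 1$ and $\det O>0$. Every $O\in\mathcal G$ is a finite product $\prod_l\exp(-s_l\chi_{e_l}\chi_{e_l}^T)$, where the $e_l$ are edges of $G'$ and $s_l\in\mathbb R$. The sum $\sum_l|s_l|$ can be bounded uniformly over compact subsets of $\mathcal G$.*

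*Proof.* Fix a spanning tree. Its vectors $\chi_e$ form a basis of $\mathbf 1^\perp$, so the matrices $J_{ee'}=\chi_e\chi_{e'}^T$ form a basis of the Lie algebra of $\mathcal G$. If $e$ and $e'$ are adjacent, then $c=\langle\chi_e,\chi_{e'}\rangle=\pm1$ and

$$
[J_{ee},J_{e'e'}]=c(J_{ee'}-J_{e'e}),\qquad[J_{ee},J_{ee'}-J_{e'e}]=2(J_{ee'}+J_{e'e})-2cJ_{ee}.
$$

If $e''$ is adjacent to an edge $e'$ and disjoint from an edge $e$, then $[J_{ee'},J_{e''e''}]=\pm J_{ee''}$. By induction on the distance between edges, the matrices $J_{ee}$ generate the whole Lie algebra.

By the Chow–Rashevskii theorem [17, Ch. 2], the products with $\sum_l|s_l|\le1$ then contain an open neighborhood of the identity. Since $\mathcal G\cong GL^+(\mathbf 1^\perp)$ is connected, the powers of this neighborhood cover $\mathcal G$. Finitely many of them cover any compact set. □

A *local operation* is a matrix $O$ with $O\mathbf 1=O^T\mathbf 1=\mathbf 1$, $\|O\|_{\rm op}\le C$, and $\det O\ge1/2$, which acts only on a set of agents of diameter at most $C$ in $G$. A *layer* is a family of commuting local operations in which each agent is involved at most $C$ times.

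Any layer can be executed exactly, in time $C$, by piecewise constant weights in $[-1,1]$. To see this, enclose each operation in a connected subgraph of bounded size. Since the degrees are bounded, these subgraphs fall into boundedly many classes of pairwise disjoint ones. Apply Lemma 2 to one class at a time.

### B. Cells and blocks

Let $m$ be an absolute constant, to be fixed in Lemma 4. We use one of two layouts, distinguished by a parameter $d$.

* *General graph* ($d=1$). By Sekanina's theorem [18], the vertices of a finite connected graph can be listed so that consecutive ones are at distance at most 3. Cut the list into $2^k$ runs, each of length between $m$ and $2m$. These runs are the *cells*.
* *Square grid* ($d=2$). Cut each side into $2^k$ such runs. The cells are their products.

We may assume $k\ge2$, since constant weights suffice when $N$ is bounded.

The cells are indexed by $\{0,\dots,2^k-1\}^d$. A *block of level $j$* is the union of the cells in a dyadic cube of side $2^j$. Let $P_j$ be the orthogonal projection onto the vectors that are constant on these blocks. Thus $P_k=P$. Put $H_j\triangleq P_j-P_{j+1}$.

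Let $E_j$ be the set of pairs $(Q,Q')$ of level-$j$ blocks in which $Q'$ immediately follows $Q$ along a coordinate axis. Both $|E_j|$ and the rank of $H_j$ are at most $CN2^{-jd}$. Writing $z_Q$ for the mean of $z$ over $Q$, define $\nabla_j:\mathbb R^N\to\mathbb R^{E_j}$ by

$$
(\nabla_jz)(Q,Q')\triangleq2^{jd/2}(z_{Q'}-z_Q).
$$

**Lemma 3.** *For $0\le j\le i<k$ there are matrices $S_{ji}:\mathbb R^{E_j}\to\mathbb R^{E_i}$ and $K_j:\mathbb R^{E_j}\to\mathbb R^{E_j}$, of norm at most $C$, such that:*

1. *$\nabla_i=2^{i-j}S_{ji}\nabla_j$, $S_{jj}=I$, and $S_{li}S_{jl}=S_{ji}$ for $j\le l\le i$.*
2. *$\nabla_j^TK_j\nabla_j=H_j$, and the range of $\nabla_j^TK_j$ lies in that of $H_j$.*
3. *$\|\nabla_jH_i\|_{\rm op}\le C2^{(j-i)/2}$, and $\nabla_jH_l=0$ for $l<j$.*

*The nonzero entries of $S_{j,j+1}$ and $K_j$ link only pairs that lie within $4\cdot2^j$ cells of each other in each coordinate.*

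*Proof.* 1) For $d=1$, a unique matrix $R_{ji}$ expresses the differences of adjacent level-$i$ means through the differences of adjacent level-$j$ means. Each of its columns lists the level-$i$ differences of a unit step, so it is nonnegative and has sum at most 1. Each row has at most $2^{i-j+1}$ nonzero entries. Hence $\|R_{ji}\|_{\rm op}^2\le2^{i-j+1}$, and we take $S_{ji}=2^{(j-i)/2}R_{ji}$.

For $d=2$, let $R'_{ji}$ be the one-dimensional matrix that averages level-$j$ means into level-$i$ means. Its row sums are 1 and its column sums are at most $2^{j-i+1}$, so $\|R'_{ji}\|_{\rm op}^2\le2^{j-i+1}$. Take $S_{ji}=R_{ji}\otimes R'_{ji}$ on horizontal pairs and $S_{ji}=R'_{ji}\otimes R_{ji}$ on vertical pairs. Both $R$ and $R'$ obey the composition rule, so $S$ does as well.

2) We have $\|H_jz\|_2^2=\sum_Q|Q|(z_Q-z_{Q^+})^2$, where $Q$ runs over level $j$ and $Q^+$ is its parent. Each $z_Q-z_{Q^+}$ is a combination, with bounded coefficients, of differences between adjacent children of $Q^+$. Since $|Q|\le C2^{jd}$, this quadratic form equals $\langle\nabla_jz,K_j\nabla_jz\rangle$ for a bounded symmetric matrix $K_j$. This matrix is block diagonal over the parents and is supported on pairs of siblings. For a pair of siblings, the corresponding column of $\nabla_j^T$ lies in the range of $H_j$.

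3) We have $\nabla_j=\nabla_jP_j$ and $\|\nabla_j\|_{\rm op}\le C$. If $z=P_iz$, then each level-$i$ difference appears $2^{(i-j)(d-1)}$ times at level $j$, and all other level-$j$ differences vanish. Thus $\|\nabla_jz\|_2^2=2^{j-i}\|\nabla_iz\|_2^2$. □

### C. A multilevel scheme and its realization

We first describe an *ideal system*. Its variables are a vector $z$ in the range of $P_0-P$ and vectors $a_j,b_j\in\mathbb R^{E_j}$ for $0\le j<k$. The vectors $a_j$ carry measurements up the hierarchy, and the vectors $b_j$ carry corrections down.

Fix $\varepsilon=2^{-13}$. *Task 0* consists of the assignments

$$
a_0\leftarrow a_0+\nabla_0z,\qquad z\leftarrow z-\nabla_0^Tb_0. \tag{4}
$$

For $0\le j<k$, *task $j+1$* consists of

$$
a_j\leftarrow\tfrac12a_j,\qquad a_{j+1}\leftarrow a_{j+1}+S_{j,j+1}a_j,\qquad b_j\leftarrow\tfrac12\big(b_j+S_{j,j+1}^Tb_{j+1}+\varepsilon K_ja_j\big). \tag{5}
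$$

Assignments are made from left to right, and terms of level $k$ are omitted. Task $j$ is executed instantaneously at the times

$$
\mathcal T_j\triangleq2^j\big(\mathbb Z+\tfrac34\big).
$$

These sets are pairwise disjoint. Let $\widehat U(t,s)$ be the linear map produced by the executions in $(s,t]$. We give the state the squared norm

$$
\|z\|_2^2+\sum_j\big(\theta_j\|a_j\|_2^2+\|b_j\|_2^2\big),\qquad\theta_j\triangleq\min\{(j+1)^2,k\}. \tag{6}
$$

Note that $\sum_j\theta_j^{-1}\le3$ and $1\le\theta_{j+1}/\theta_j\le4$. The factor $\sqrt{\theta_j}$ is an amplification that protects the stored measurements against noise.

We now place these variables inside the network state $Z\in\mathbf 1^\perp$. Set $z=P_0Z$. In each cell, choose an orthonormal basis of the zero-sum vectors supported on that cell, and call its elements *slots*. The *content* of a slot is its inner product with $Z$. Each coordinate of $\sqrt{\theta_j}\,a_j$ or of $b_j$ is a *token*, stored as the content of some slot. A slot without a token is *blank*. Then $\|Z\|_2^2$ equals (6) plus the sum of the squared contents of the blanks.

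**Lemma 4.** *There are absolute constants $m,m_1\in\mathbb N$ and a piecewise constant schedule of gain $C$ and period $2^k$ with the following properties.*

1. *For $s\le t$ in $m_1^{-1}\mathbb Z_{\ge0}$, in the coordinates just described,*
$$
U(t,s)=W(t)\widehat U(t,s)W(s)^{-1}\oplus U_0(t,s).
$$
*Here $\|W(t)^{\pm1}\|_{\rm op}\le C$, the map $W(t)$ leaves $z$ unchanged when $t$ is an integer, and $U_0$ acts on the blanks with $\|U_0(t,s)\|_{\rm op}\le2^{1-(t-s)}$.*
2. *For each agent $v$ there is $t_v\in[0,1)$ such that, for every integer $p\ge0$, the value $Z^v(p+t_v)$ equals $z_v(p)$ plus a multiple, of modulus at most 1, of the content of a blank at time $p$.*

*Proof.* Divide time into *ticks* of length $1/m_1$, where $8$ divides $m_1$. Each tick will contain a bounded number of layers, so the gain is bounded.

*Elementary steps.* The following are local operations:

* halving the content of a slot;
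* adding a bounded multiple of one slot's content to another slot in the same cell;
* the part of either assignment in (4) that belongs to a single pair in $E_0$;
* rotating the slot space of a cell;
* moving a token into a blank slot of an adjacent cell by a $90^\circ$ rotation, which moves and negates the content of the blank.

*Windows.* We carry out task $j$ during the windows $2^j[p+\frac12,p+\frac34]$, $p\in\mathbb Z_{\ge0}$. The windows of tasks $j$ and $j+1$ do not overlap. Hence tasks that run simultaneously involve disjoint sets of variables.

*Routes.* The *home* of the block with index cube $2^jy+[0,2^j)^d$ is the cell $2^jy+\lfloor2^{j-1}\rfloor(1,\dots,1)$. For $j\ge1$, its coordinates have 2-adic valuation $j-1$. The two tokens of a pair $(Q,Q')$ rest at the home of $Q$.

Task 0 needs no travel and takes a bounded number of layers. Task $j+1$ consists of halvings and additions. By Lemma 3, each token takes part in boundedly many additions, with partners whose homes are $O(2^j)$ cells away. The coefficients are bounded in the stored units as well. Split the additions of each assignment into boundedly many batches, so that no token occurs twice in a batch.

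In a batch, each source token travels to the home of its target along at most $d$ straight legs, is added to the target, and returns. Tokens move one cell per tick, and every leg starts at a tick whose number is divisible by $2^{j+1}$. The task takes $O(2^j)$ ticks, so it fits into its window once $m_1$ is large enough.

*Congestion.* Suppose that a token of level $l\ge2$ is in cell $x$ at tick number $\tau$. The endpoints of its legs have coordinates of valuation $l-2$, $l-1$, or $l$. If the token is waiting, then $x_1$ has such a valuation. If it is moving along axis $r$, then $x_r-\tau$ or $x_r+\tau$ does, by our choice of starting ticks. Thus at most $2+3(2d+1)$ levels are present in any cell at any tick.

Each level contributes boundedly many tokens, because its homes are $2^l$ cells apart and its tokens stay within $O(2^l)$ cells of home. So no cell ever holds more than $m_0$ tokens, where $m_0$ is absolute and does not depend on $m$. Take $m=2m_0+1$. Every cell then has at least $2m_0$ slots, and arriving tokens always find blanks.

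*Readout and blanks.* At the start of each unit interval, do the following in every cell, for each of its agents $v$ in turn. Rotate the slot space so that a blank slot is carried to the direction of $(I-P_0)\delta_v$, and then undo the rotation. The instant between these two layers gives property 2. After all agents have been treated, halve every blank. In the last tick of each period no task is running, and we return the tokens to their original slots.

Finally, let $W(t)$ be the product of the completed parts of the tasks in progress at time $t$. These tasks involve disjoint variables, and each is a product of boundedly many maps that are bounded and have bounded inverses. Task 0, the only one that changes $z$, is not in progress at integer times. The blanks never feed into the other variables. This gives property 1. □

### D. Decay of the ideal system

We will show that level $i$ relaxes in time $O(2^i)$, whereas diffusion takes time of order $4^i$. The delays are handled by an estimate of Halanay type [19].

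**Lemma 5.** *Let $0<\nu\le1/4$. Let $y_p$ be vectors with $y_p=0$ for $p\le0$ and*

$$
y_{p+1}=y_p-2\nu\sum_{l\ge0}\pi_p(l)\,y_{p-l}+g_p,\qquad p\ge0,
$$

*where each $\pi_p$ is a probability distribution with $\sum_l\pi_p(l)\,\nu le^{\nu l}\le1/32$. Then $e^{\nu p}\|y_p\|_2\le20\,\Gamma$ for all $p$, where $\Gamma\triangleq\sum_{r\ge0}e^{\nu r}\|g_r\|_2$.*

*Proof.* Let $x_p=e^{\nu p}\|y_p\|_2$, fix $p_0$, and let $Y=\max_{p\le p_0}x_p$. Since $e^x\le1+xe^x$, we have $\sum_l\pi_p(l)e^{\nu l}\le2$. Hence $\|y_{r+1}-y_r\|_2\le4\nu Ye^{-\nu r}+\|g_r\|_2$ for $0\le r\le p_0$. Summing these increments gives

$$
\|y_p-y_{p-l}\|_2\le e^{-\nu(p-l)}(4\nu lY+\Gamma),\qquad p\le p_0 .
$$

Now write $y_{p+1}=(1-2\nu)y_p+2\nu\sum_l\pi_p(l)(y_p-y_{p-l})+g_p$. This yields

$$
x_{p+1}\le e^{-\nu}x_p+e^\nu\big[2\nu(Y/8+2\Gamma)+e^{\nu p}\|g_p\|_2\big].
$$

Since $2\nu e^\nu/(1-e^{-\nu})\le4$ and $e^\nu\le2$, iteration gives $Y\le Y/2+10\Gamma$. □

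In the next lemma, each variable of the ideal system at time $t$ is regarded as a linear function of the state at time $s$, normed by (6). We write

$$
\Phi_i(\tau)\triangleq2^{-id/2}e^{-\varepsilon\tau/2^i}.
$$

**Lemma 6.** *For $\tau=t-s\ge0$ and $0\le i,j<k$,*

$$
\|H_iz(t)\|_{\rm op}\le Ce^{-\varepsilon\tau/2^i}, \tag{7}
$$

$$
\|a_j(t)\|_F\le C\sqrt N\sum_{i\ge j}2^{(j-i)/2}\Phi_i(\tau),\qquad\|b_j(t)\|_F\le C\sqrt N\sum_{i\ge j}\Phi_i(\tau). \tag{8}
$$

*Proof.* We represent the coefficients in (5) by a random particle. At each execution of task $l+1$, a particle at level $l$ moves to level $l+1$ with probability $1/2$. A *forward* particle meets the executions in increasing order of time, and a *backward* particle meets them in decreasing order.

For either particle, started at a level at most $i$, the time $\Theta$ needed to leave level $i$ is at most $\sum_{l\le i}2^{l+1}\zeta_l$, where the $\zeta_l$ are geometric variables with mean 2. By Jensen's inequality,

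$$
\mathbb E\exp(\Theta/2^{i+3})\le\mathbb Ee^{\zeta_0/2}<5. \tag{9}
$$

Let $p^+_{ji}(r,t)$ be the probability that a forward particle started at level $j$ at time $r$ is at level $i$ at time $t$. Let $p^-_{ji}(t,r)$ be the analogous probability for a backward particle started at time $t$. By (9),

$$
p^+_{ji}(r,t),\ p^-_{ji}(t,r)\le5e^{-(t-r)/2^{i+3}}. \tag{10}
$$

For $u\in\mathcal T_{i+1}$, let $o_{ji}(t,u)$ be the probability that the backward particle leaves level $i$ at time $u$. For the forward particle and $u>r$, the corresponding probability is $p^+_{ji}(r,u)$, since leaving and staying are equally likely. Unrolling (4) and (5) with the help of Lemma 3(1), we obtain

$$
a_i(t)=2^{-i}\!\!\sum_{r\in\mathcal T_0\cap(s,t]}\!\!p^+_{0i}(r,t)\nabla_iz(r^-)+\sum_{j\le i}p^+_{ji}(s,t)S_{ji}a_j(s), \tag{11}
$$

$$
b_j(t)=\sum_{i\ge j}S_{ji}^T\Big[\varepsilon\!\!\sum_{u\in\mathcal T_{i+1}\cap(s,t]}\!\!o_{ji}(t,u)K_ia_i(u)+p^-_{ji}(t,s)b_i(s)\Big]. \tag{12}
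$$

Tasks $0,\dots,i+1$ have the common period $2^{i+1}$. One period contains $2^{i+1}$ points of $\mathcal T_0$ and one point of $\mathcal T_{i+1}$. Hence, for each $u\in\mathcal T_{i+1}$, the functions

$$
r\mapsto2^{-i-1}p^+_{0i}(r,u)\qquad\text{and}\qquad t\mapsto2^{-i-1}o_{0i}(t,u) \tag{13}
$$

are probability distributions on $\mathcal T_0$. Under each of them, the distance to $u$ has the law of $\Theta$ for a particle started at a uniformly chosen point of $\mathcal T_0$ in one period. In particular, this distance satisfies (9).

*Proof of (7).* Fix $i$ and an initial state of norm at most 1, and let $y=H_iz$. At a time $t\in\mathcal T_0$, the vector $y$ changes by $-H_i\nabla_0^Tb_0(t)$. Substitute (12) and then (11), using $\nabla_0^TS_{0l}^T=2^{-l}\nabla_l^T$. By Lemma 3(2), only level $i$ survives among the terms containing the matrices $K_l$. We get the closed equation

$$
y(t)=y(t^-)-2\varepsilon2^{-i}\sum_{r\in\mathcal T_0\cap(s,t)}\pi(t,r)\,y(r^-)+g(t), \tag{14}
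$$

where $\pi(t,r)=2^{-i-1}\sum_uo_{0i}(t,u)\,p^+_{0i}(r,u)$ and

$$
g(t)=-\varepsilon2^{-i}\nabla_i^TK_i\sum_{u>s}o_{0i}(t,u)\sum_{j\le i}p^+_{ji}(s,u)S_{ji}a_j(s)-\sum_{l\le i}2^{-l}p^-_{0l}(t,s)H_i\nabla_l^Tb_l(s).
$$

The terms with $l>i$ vanish by Lemma 3(3).

By (13), $\pi(t,\cdot)$ is a probability distribution on $\mathcal T_0$, and $\sum_r\pi(t,r)e^{(t-r)/2^{i+3}}\le25$. Put $\nu=\varepsilon2^{-i}$. Since $xe^{\varepsilon x}\le6e^{x/8}$ for $x\ge0$, the moment appearing in Lemma 5 is at most $150\varepsilon<1/32$.

To bound $g$, use (13) and (9) for its first term, and (10) and Lemma 3(3) for its second term:

$$
\sum_{t\in\mathcal T_0,\,t>s}e^{\nu(t-s)}\|g(t)\|_2\le C\sum_{j\le i}\|a_j(s)\|_2+C\sum_{l\le i}2^{(l-i)/2}\|b_l(s)\|_2\le C. \tag{15}
$$

The last step uses Cauchy–Schwarz and $\sum_j\theta_j^{-1}\le3$. Now let $t_1<t_2<\cdots$ be the points of $\mathcal T_0$ after $s$. Lemma 5, applied with $y_p=y(t_p^-)$, $g_0=y(s)$, and $g_p=g(t_p)$ for $p\ge1$, gives (7).

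*Proof of (8).* By (7) and the rank bound, $\|H_iz(r^-)\|_F\le C\sqrt N\,\Phi_i(r-s)$. For $i\ge j$ and $r\le t$, we also have

$$
\Phi_i(r-s)\le\Phi_i(\tau)\,e^{\varepsilon(t-r)/2^j}. \tag{16}
$$

Insert $\nabla_jz=\sum_{i\ge j}\nabla_jH_iz$ into the formula (11) for $a_j$. By (10), (16), and Lemma 3(3), its first sum obeys the first bound in (8). Its second sum has rank at most $|E_j|$ and, as in (15), operator norm at most $Ce^{-\tau/2^{j+3}}$. It therefore contributes at most $C\sqrt N\,\Phi_j(\tau)$.

Finally, insert the bound for $a_i$ into (12). By (9), (10), and (16), the $i$th summand has Frobenius norm at most $C\sqrt N\sum_{l\ge i}2^{(i-l)/2}\Phi_l(\tau)$. Summing over $i\ge j$ gives the second bound in (8). □

### E. Consensus and variance reduction

We can now state our main result. Put $\ell\triangleq\ln N$ in general, and $\ell\triangleq1$ if $G$ is a square grid.

**Theorem 1.** *There is a constant $C_0$, depending only on $D$, with the following property. For every connected graph on $N\ge2$ vertices with degrees at most $D$, and every $\kappa>0$, there is a periodic, piecewise constant schedule of gain $\kappa$ such that*

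$$
\frac1N\operatorname{tr}\Sigma(t)\le\frac{C_0\ell^2}\kappa\qquad\text{for all }t\ge0. \tag{17}
$$

*Moreover, each agent $v$ has an arithmetic progression of sampling times, with spacing at most $C_0/\kappa$, along which*

$$
\Sigma_{vv}(t)\le\frac{C_0\ell}\kappa. \tag{18}
$$

*Proof.* By rescaling time, it suffices to treat the schedule of Lemma 4. Direct integration gives

$$
\int_0^\infty\Big(\sum_{i\ge j}\Phi_i\Big)^2d\tau\le C\sum_{i,l\ge j}2^{-(i+l)d/2}\,2^{\min(i,l)}\le C\sum_{i=j}^{k-1}2^{i(1-d)}. \tag{19}
$$

Similarly, Minkowski's inequality gives

$$
\int_0^\infty\Big(\sum_{i\ge j}2^{(j-i)/2}\Phi_i\Big)^2d\tau\le C2^{j(1-d)}. \tag{20}
$$

We have $\operatorname{tr}\Sigma(t)=\int_0^t\|U(t,s)\|_F^2\,ds$. Since the gain is bounded, rounding $s$ and $t$ to tick boundaries costs a constant factor, and times $s$ within two ticks of $t$ contribute at most $CN$. We apply Lemma 4(1), Lemma 6, (19), and (20) to the blanks, to $z$, to the vectors $a_j$, and to the vectors $b_j$, in that order:

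$$
\frac1N\operatorname{tr}\Sigma(t)\le C\Big[1+\sum_{i<k}2^{i(1-d)}+\sum_{j<k}\theta_j2^{j(1-d)}+\sum_{j<k}\sum_{i=j}^{k-1}2^{i(1-d)}\Big].
$$

For $d=1$ the bracket is $O(k^2)$, because $\theta_j\le k$, and $k\le\log_2N$. For $d=2$ it is bounded, because $\theta_j\le(j+1)^2$. This proves (17).

For (18), we sample agent $v$ at the times $p+t_v$ of Lemma 4(2). Since $\|H_i\delta_v\|_2\le\|P_i\delta_v\|_2\le2^{-id/2}$, the bound (7) shows that $z_v(p)$, as a linear function of the state at time $s$, has norm at most $C\sum_i\Phi_i(p-s)$. The blank and the interval $[p,p+t_v]$ contribute at most $C$ to $\Sigma_{vv}(p+t_v)$. By (19) with $j=0$, we get $\Sigma_{vv}(p+t_v)\le C\ell$. □

**Theorem 2.** *Let Assumption 1 hold, and run (1) with the schedule of Theorem 1 at a gain*

$$
\kappa\ge4C_0\,\beta N\ell^2 .
$$

*Then, for every $T>0$,*

$$
\mathcal E_T(\overline X)\le\frac{V_0}T+\frac{\sigma^2}N\Big(\frac{\|\Delta\psi^*\|_\infty}2+\frac{w^2}\alpha\Big). \tag{21}
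$$

*The agents stay in consensus, in the sense that*

$$
\frac1N\sum_v\mathbb E\|X^v_t-\overline X_t\|^2\le\frac{4C_0\sigma^2w^2\ell^2}{\alpha^2\kappa},\qquad\mathbb E\|X^v_t-\overline X_t\|^2\le\frac{4C_0\sigma^2w^2\ell}{\alpha^2\kappa},
$$

*where the first bound holds at all times and the second at the sampling times of agent $v$. If, in addition, $f$ is convex with an $\alpha\beta$-Lipschitz gradient on $\mathbb R^n$ and $\nabla f(x^*)=0$, then $N^{-1}\sum_v\mathcal E_T(X^v)$ is at most three times the right-hand side of (21).*

**Remark 2.** For a given gain, the schedule does not depend on $f$, $\psi$, $n$, or $\sigma$. The bounds retain the mild dimension dependence of MD. For the entropy on the simplex, $\alpha=1$, $\|\Delta\psi^*\|_\infty\le1$, and $w^2=O(\ln n)$. ◇

*Proof.* Apply Lemma 1 and Proposition 1 with $\Lambda=C_0N\ell^2/\kappa$, and use (17), (18), and $\|X^v_t-\overline X_t\|\le\|\widetilde Z^v_t\|_*/\alpha$. □

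## V. Case study: rings and grids

We now compare the upper and lower bounds. On the ring, $\lambda_l\le\pi^2l^2/N^2$. On the square grid, $\lambda_l\le Cl/N$.

Consider first pure consensus, that is, the test problem with $\beta=0$. By Proposition 2, constant or nonnegative weights leave an average variance of order at least $\sigma^2N/\kappa$ on the ring and $\sigma^2\kappa^{-1}\ln N$ on the grid. Next, apply Proposition 3 with $q=(I-P)\delta_v$. On the ring, symmetry gives

$$
\langle q,L_G^{-1/2}q\rangle=\frac1N\sum_{l\ge2}\lambda_l^{-1/2}\ge\frac{\ln N-1}\pi .
$$

Thus (18) is optimal on the ring, up to a constant, among all couplings that satisfy (3). Since $\lambda_N\le2D$, Proposition 3 also gives a lower bound of order $\sigma^2/\kappa$ on every bounded-degree graph. So (17) and (18) are both optimal on the grid.

Now let $\beta>0$. Say that a family of couplings achieves *full variance reduction* if, in the test problem,

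$$
\limsup_{T\to\infty}\frac1N\sum_v\mathcal E_T(X^v)=O(\sigma^2/N).
$$

Proposition 3 then forces $\sum_{l\ge2}(1+\kappa\sqrt{\lambda_l}/\beta)^{-1}$ to stay bounded as $N\to\infty$. For constant or nonnegative weights, Proposition 2 forces the same of $\sum_{l\ge2}(1+\kappa\lambda_l/\beta)^{-1}$.

To evaluate these conditions, note that $\sum_{l=2}^N(1+xl)^{-1}\ge(\ln N-1)/(1+x)$, and that $\sum_{l=2}^N(1+xl^2)^{-1}$ stays bounded only if $x$ stays away from zero. In the other direction, Proposition 1 applies to the constant weights $A_e=\kappa$ with $\Lambda=(2\kappa)^{-1}\sum_{l\ge2}\lambda_l^{-1}$. We obtain the following orders of magnitude for the ratio $\kappa/\beta$ that full variance reduction requires.

| Network | Constant or nonnegative weights (necessary and sufficient) | Schedule of Theorem 1 (sufficient) | Any coupling obeying (3) (necessary) |
|---|---|---|---|
| Ring | $N^2$ | $N\ln^2N$ | $N\ln N$ |
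| Square grid | $N\ln N$ | $N$ | $N$ |

A ratio of order $N$ is necessary on every bounded-degree graph, including an expander. Once the weights may be scheduled, the choice among connected bounded-degree topologies therefore affects the required gain by at most a factor of order $\ln^2N$.

## VI. Conclusion

We have shown that the resistance limit on variance reduction belongs to constant or attractive weights. Periodic signed weights overcome it on rings and grids, and come within a factor of order $\ln^2N$ of the best possible disagreement on every connected graph of bounded degree, without adding any state to the agents.

Some questions remain. On the ring, a factor of $\ln N$ separates the all-time bound (17) from the lower bound. Our guarantee for an individual agent holds only at its sampling times, because tokens of large variance pass through it in between. The construction also assumes exact weights and a common clock, and its constants are large. It would be of interest to know whether a time-invariant nonlinear coupling can do as well.
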